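# Polynomial inapproximability of ℓ-hop bounded disjoint paths problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problems MEDP(ℓ) and MNDP(ℓ) ask for a largest set of edge- or node-disjoint paths with at most ℓ edges between a single source and a single sink. A greedy algorithm approximates both within a factor of ℓ. Bley and Neto gave a 2-approximation algorithm for MEDP(4) and completed the list of APX-complete cases. We show that as the hop bound grows, only the exponent in the greedy guarantee can be improved. There is a δ > 0 such that, for every sufficiently large fixed ℓ, both problems are NP-hard to approximate within ℓ^δ. Unless NP ⊆ BPP, they cannot be approximated within ℓ^{1/6−ε}, for every ε > 0 and every sufficiently large fixed ℓ. Both results hold in simple undirected graphs and in acyclic digraphs.

**Keywords:** Disjoint paths; hop constraints; hardness of approximation

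## 1 Introduction

A connection in a communication network survives failures if it has several disjoint routes, and it has small delay if each route has few hops. The hop limit is usually set by the technology and does not grow with the network. It is therefore natural to ask how well disjoint routes can be packed when this limit is a constant.

Let G be a graph with source s and sink t, and call a path *ℓ-bounded* if it has at most ℓ edges. MEDP(ℓ) is the problem of finding as many edge-disjoint ℓ-bounded (s,t)-paths as possible. In MNDP(ℓ), the paths must be node-disjoint apart from s and t.

The work of Itai et al. [13] and Bley [4] shows that both problems are polynomially solvable for ℓ ≤ 3 and APX-complete for ℓ ≥ 5, and that MNDP(4) is polynomially solvable. Bley and Neto [5] proved that MEDP(4) is APX-complete. They also used a flow computation to lower the greedy ratio for this problem from 4 to 2. For general fixed ℓ, Cygan's set packing algorithm [6] achieves the ratio (ℓ+1)/3 + ε. To our knowledge, no lower bound that grows with ℓ has been published for fixed ℓ. In particular, the published results allow a single constant ratio for all fixed hop bounds.

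**Table 1.** Earlier results and new lower bounds (bold). The last row assumes NP ⊄ BPP.

| ℓ | MNDP(ℓ) | MEDP(ℓ) |
|---|---|---|
| ≤ 3 | P | P |
| 4 | P | APX-complete |
| ≥ 5 | APX-complete | APX-complete |
| large, fixed | **NP-hard within ℓ^δ** | **NP-hard within ℓ^δ** |
| large, fixed | **no ratio ℓ^{1/6−ε}** | **no ratio ℓ^{1/6−ε}** |

Stronger bounds are known for neighbouring questions. When the length bound is part of the input, Guruswami et al. [9] prove hardness within |E|^{1/2−ε} in digraphs. This is the source of the hardness linear in the hop bound that is quoted in [10]. Their reduction starts from the directed two disjoint paths problem, which is easy both for fixed ℓ and in acyclic digraphs. Baier et al. [2] show that the flow relaxation has integrality gap Ω(ℓ). For the corresponding cut problems, Lee [14] derives lower bounds polynomial in ℓ from the Unique Games Conjecture.

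Packing arbitrary sets of size ℓ is NP-hard to approximate within Ω(ℓ/log ℓ) [11], but this does not transfer directly to paths. Whenever two (s,t)-paths meet, they can exchange their tails, and at least one of the two resulting walks still obeys the hop bound. Every conflict built into a reduction thus creates unintended routes.

In this paper we control these routes and obtain lower bounds polynomial in ℓ. Section 2 describes a gadget in which a few paths block a much larger number of others. The blocked paths can escape along the blocking ones, but such escapes are scarce. Forcing conflicts by planarity and tuned edge lengths is an idea taken from [2, 9]. Section 3 combines the gadget with standard PCP and expander tools to prove NP-hardness within ℓ^δ. Section 4 gives a randomized reduction that reaches the exponent 1/6 − ε. Table 1 collects the results.

## 2 From Gate Systems to ℓ-Bounded Paths

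Both reductions pass through the same intermediate object. We write [n] = {1,…,n}.

A *gate system* with T steps and gate size d consists of a set ℛ of *roads* and a set F of *gates*, with |F| ≥ |ℛ| ≥ 1.

- The roads are disjoint digraphs, whose nodes we call *states*. Each road has nonempty layers 1,…,T, and every arc leads from a layer to the next one.
- Each gate has a *step* τ ∈ [T] and contains at most d states, all in layer τ of their roads. No state lies in two gates.

For A ⊆ F and an interval J ⊆ [T], let A(J) be the set of gates of A with step in J. A directed path in a road *avoids* A if none of its states lies in a gate of A. We call A *admissible* if every road has a path from layer 1 to layer T that avoids A. Finally, ω(A,J) is the number of states in layer min J, over all roads, from which some path to layer max J avoids A.

Given a gate system and an integer K ≥ 1, put

L := K⌈|F|/|ℛ|⌉ and W := dL.

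Then L ≥ K and K|F| ≤ L|ℛ| ≤ 2K|F|. A *lane* is a pair (R,λ) ∈ ℛ × [L]. We assign distinct lanes to the pairs (f,a) ∈ F × [K]. We now construct a digraph G with integer edge lengths.

**Walls.** Each gate has its own *wall*, with nodes (i,x) for *rows* 1 ≤ i ≤ 2K and *positions* 0 ≤ x ≤ 2W+1. Its edges are as follows; see Figure 1.

- Consecutive nodes of a row are joined by *row edges*. These point towards position 0 in odd rows and away from it in even rows. The row edges between positions 2jL and 2jL+1, for j ∈ [d], are *toll edges*.
- For i < 2K and 1 ≤ x ≤ 2W with x ≡ i (mod 2), there is an edge from (i,x) to (i+1,x).
- For odd i, there is a *reward edge* from (i,0) to (i+1,0).

For c ∈ [W], the nodes in positions 2c−1 and 2c form a directed path from (1,2c) to (2K,2c), which we call *column* c. Columns contain no toll edges. The toll edges divide the columns into d *sections* of L columns each.

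```
position   0     1     2     3     4     5
                       |           |
row 1      o<----o<----o<====o<----o<====o<--- s
           *     |           |
row 2      o---->o---->o====>o---->o====>o---> lane
                       |           |
row 3      o<----o<----o<====o<----o<====o<--- s
           *     |           |
row 4      o---->o---->o====>o---->o====>o---> lane
                       |           |
```

**Figure 1.** The shape of a wall, drawn with four rows and two sections of one column each. Double lines are toll edges and stars are reward edges. All vertical edges point down.

**Connections.** For every state v and every λ ∈ [L], there are two nodes in(v,λ) and out(v,λ). We add s, t and the following edges.

- If v lies in no gate, join in(v,λ) to out(v,λ).
- If v is the j-th state of gate f, let c = (j−1)L + λ. Join in(v,λ) to the top of column c in the wall of f, and join the bottom of this column to out(v,λ).
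- For each arc (v,v′) of a road, join out(v,λ) to in(v′,λ). For v in layer T, join out(v,λ) to t.
- For each gate f and each a ∈ [K], join s to the node (2a−1, 2W+1) of its wall. Let τ be the step of f and (R,λ) the lane of (f,a). Join (2a, 2W+1) to in(v,λ) for all states v in layer τ+1 of R, or to t if τ = T.

All edges other than row edges are called *long*.

**Lengths.** Put b(τ) = (τ−1)(2K+2) + 1. In step τ, the in-nodes have *level* b(τ), row i of each wall has level b(τ) + i, and the out-nodes have level b(τ) + 2K + 1. Node s has level 0 and node t has level b(T+1).

The potential π of a node is 8W times its level, plus (−1)^i·x if it is a wall node (i,x). It increases by 1 along each row edge and by at least 4W along each long edge. In particular, G is acyclic. The length of an edge (u,u′) is

- π(u′) − π(u) + 1 for a toll edge,
- π(u′) − π(u) − 2d for a reward edge,
- π(u′) − π(u) otherwise.

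All lengths are positive integers, and long edges have length at least 4W. The length bound is

ℓ₀ := π(t) = 8W(T(2K+2)+1) ≤ 40·dLKT.  (1)

For any ℓ ≥ ℓ₀, we can lengthen all edges at s by ℓ − ℓ₀ and then subdivide every edge into unit edges. The resulting graph is simple. Its ℓ-bounded (s,t)-paths correspond to the (s,t)-paths of length at most ℓ₀ in G, and disjointness is preserved. Hence we may work with G.

The next lemma produces node-disjoint directed paths, and the one after it restricts edge-disjoint undirected paths. Any gap derived from them therefore holds for MEDP and MNDP, with or without directions.

**Lemma 1.** *If A is admissible, then G contains K|A| node-disjoint directed (s,t)-paths of length ℓ₀.*

*Proof.* In each road, fix a path through all layers that avoids A. Let f ∈ A and a ∈ [K], and let (R,λ) be the lane of (f,a). Go from s along row 2a−1 of the wall of f, over the reward edge, and back along row 2a. Then follow the rest of the fixed path of R to t, using the nodes and columns with index λ.

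This path has 2d toll edges and one reward edge, so its length is π(t). The paths use whole rows only in walls of A, and columns only in other walls. Distinct paths have distinct rows and distinct lanes, so they are node-disjoint. ∎

**Lemma 2.** *Let 𝒫 be a set of edge-disjoint (s,t)-paths of length at most ℓ₀ in the undirected graph underlying G. There are a set A ⊆ F, a subset 𝒫′ ⊆ 𝒫 with |𝒫′| ≥ |𝒫| − 2|F|, and a birth step for each path of 𝒫′, such that the following hold for every interval J ⊆ [T].*

*(a) At most K|A(J)| paths of 𝒫′ are born in J.*

*(b) At most L·ω(A,J) paths of 𝒫′ are born before J and use no toll edge in the walls of F(J).*

*(c) If T ∈ J, then the paths of 𝒫′ born in J use at most 2dK|A(J)| toll edges in total.*

*Proof.* When a path traverses an edge from u to u′, define the *excess* of this edge as its length minus (π(u′) − π(u)). The excesses along a path of 𝒫 sum to at most 0.

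A reward edge traversed forwards has excess −2d, and all other excesses are nonnegative. A toll edge has excess at least 1 in either direction. Consequently, each path of 𝒫 satisfies

number of toll edges ≤ 2d · number of reward edges.  (2)

The second edge of every (s,t)-path is a toll edge. Thus every path of 𝒫 uses a reward edge. Its birth step is the step of the gate in whose wall it first does so.

A long edge traversed backwards has excess at least 8W. A path containing such a traversal needs at least 8W/(2d) ≥ K reward edges. There are only K|F| reward edges, so 𝒫 has at most |F| such paths. We discard them. Along the remaining paths, the level never decreases.

Next, consider one wall. The remaining paths are node-disjoint inside it. Indeed, every wall node has degree at most 3, except for the nodes (2a, 2W+1), and these can be entered only by their row edge.

A path visits the wall at most once. It meets a consecutive set of rows, each in an interval of positions. Edges between rows preserve the position. Hence any two paths have the same left-to-right order in all rows that both meet.

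Say that a path *spans* the wall if it contains wall nodes in both positions 0 and 2W+1. Say that it *passes* the wall if it visits the wall and avoids position 2W+1. A passing path enters at the top and leaves at the bottom, so it meets every row. Let A be the set of gates whose wall is spanned by some remaining path.

No path passes a wall of A. Otherwise the spanning path would lie to its left in one row and to its right in some row as well.

In a wall outside A, every path that uses a reward edge passes the wall. There is at most one such path, because each of two would lie to the left of the other in a row where it has position 0. We discard these at most |F| paths and let 𝒫′ be what remains.

Paths of 𝒫′ use reward edges only in walls of A, and each wall has K reward edges. This gives (a). No path uses a reward edge before its birth step, so (2) gives (c).

For (b), consider a path as described there. In every step of J, it arrives at some node in(v,λ). If v lies in no gate, it continues to out(v,λ). If v lies in a gate f, it enters the wall of f in the section of v. Without toll edges, it can reach neither another section nor position 2W+1. It therefore passes the wall, which implies f ∉ A, and it leaves to some node out(v,λ′).

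The states visited during J thus form a path in one road that avoids A. There are ω(A,J) possibilities for the first of these states. Each of them serves at most L paths, since each in-node has a single outgoing edge. ∎

## 3 NP-Hardness within a Polynomial Factor

We use two known tools. The first is the PCP theorem of Samorodnitsky and Trevisan [15]. For every integer k ≥ 2, every language in NP has a nonadaptive polynomial-time verifier that uses logarithmically many random bits and reads at most k² + 2k proof bits. For each random string, it accepts at most 4^k answer patterns. Its completeness is at least 1/2 and its soundness is at most 2^{1−k²}.

The second tool is expanders. For each θ > 0, there is a D such that for every n one can construct in polynomial time a D-regular multigraph on n nodes whose nontrivial normalized eigenvalues have absolute value at most θ. (For instance, add loops to the expanders used in [7] and take a power.) We call it a *θ-expander*. It has the following properties [1, 12].

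- Any two node sets of density greater than θ are joined by an edge.
- The fraction of walks with w nodes that stay inside a given set of density μ is at most (μ+θ)^w. If μ > 6θ, it is at least (μ−2θ)^w.

The next lemma is the reduction of Feige et al. [8] with Trevisan's sparsification [16]. We include the proof to fix the parameters.

**Lemma 3.** *For every integer κ ≥ 1, there are constants Δ and p, γ ∈ (0,1) with γ ≤ (p/8)^κ for which the following cases are NP-hard to distinguish. The input is a graph H with N nodes and maximum degree at most Δ.*

*Yes: H has an independent set of size at least pN.*

*No: Every independent set of H has size at most γN/2.*

*Proof.* Take the verifier above, with Q random strings and q = k² + 2k. The nodes of H are the pairs of a random string and an accepted assignment to the bits it reads. If N < Q/2, the input can be rejected at once. So assume Q/2 ≤ N ≤ 4^k·Q.

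Let θ = 2^{2−k²}/q. For each proof bit, place a θ-expander on the nodes that read this bit, and keep the edges whose ends give it different values. The maximum degree is bounded by a constant.

A proof accepted with probability at least 1/2 gives an independent set of size at least pN, where p = 2^{−2k−1}.

Conversely, suppose the input is not in the language, and let S be independent. For each bit, the nodes of S giving it one of its two values make up at most a θ-fraction of the nodes that read it. Deleting these nodes, for all bits, removes at most θqN nodes. The rest of S agrees with a single proof, so it has at most 2^{1−k²}Q nodes. Hence |S| ≤ 2^{3−k²}N. Put γ = 2^{4−k²} and take k large enough. ∎

Let η = γ/Δ. Deleting one end of each induced edge makes any node set independent. So in the No case,

every set of at least γN nodes induces at least γN/2 ≥ η|E(H)| edges.  (3)

In particular, we may assume that |E(H)| ≥ γN/2, since otherwise the answer is known.

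**Theorem 4.** *There is a δ > 0 such that, for every sufficiently large fixed ℓ, it is NP-hard to approximate MEDP(ℓ) or MNDP(ℓ) within a factor of ℓ^δ. This holds in simple undirected graphs and in acyclic digraphs.*

*Proof.* Take H from Lemma 3 with κ = 1, and let θ = min{γ, η/2}. For an integer parameter w, put ρ = (2γ)^w. Choose z = O(w) with (1−η/2)^z ≤ ρ.

Let 𝒳 be the set of walks with w nodes in a θ-expander on V(H). Let 𝒴 be the set of walks with z nodes in a θ-expander on E(H). Thus each Y ∈ 𝒴 is a sequence of z edges of H.

Say that X ∈ 𝒳 *meets* Y ∈ 𝒴 if a node of X is an end of one of these edges. Each X meets at most wΔzD^{z−1} members of 𝒴, and each Y meets at most 2zwD^{w−1} members of 𝒳. We can therefore colour 𝒳 greedily with colours 1,…,C, where C = 2^{O(w)}, so that walks meeting a common Y have different colours. Put

d = 2^z·wΔzD^{z−1}, U = ⌈d/ρ⌉, K = ⌈1/ρ⌉.

The gate system consists of U consecutive *rounds*. Each round has C+1 steps, numbered 0,…,C within the round.

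There is one road for each Y ∈ 𝒴. A *selection* for Y picks one end from each of its z edges. In step 0 of a round, the road has a single state. It then splits into 2^z parallel branches, one per selection, which run through steps 1,…,C. The branches merge again in step 0 of the next round, if there is one.

Each round has one gate for each X ∈ 𝒳, located at the step given by the colour of X. This gate contains all states of that step whose selection picks a node of X. By the choice of the colouring, no state lies in two gates. Each gate has at most d states.

We have |F| = U|𝒳| ≥ dN ≥ |𝒴| and |𝒴| ≥ γN/2. Hence d, K, L and T are all 2^{O(w)}. By (1), there is a constant c with ℓ₀ ≤ 2^{cw}.

First suppose that H has an independent set S of size at least pN. Let A consist of the gates whose walks lie inside S. Since p ≥ 8γ,

|A| ≥ (p−2θ)^w·|F| ≥ 2^w·ρ|F|.

Every Y has a selection outside S, so A is admissible. Lemma 1 gives at least 2^w·ρK|F| paths.

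Now suppose that H is a No instance, and apply Lemma 2 to any solution 𝒫. Call a round *heavy* if it contains more than ρ|𝒳| gates of A. If no round is heavy, then |𝒫′| ≤ ρK|F| by (a).

Otherwise, let J be the last heavy round. A set of fewer than γN nodes contains at most (γ+θ)^w·|𝒳| ≤ ρ|𝒳| walks. So the walks of A(J) cover at least γN nodes. By (3), all but (1−η+θ)^z·|𝒴| ≤ ρ|𝒴| members of 𝒴 contain an edge with both ends covered. In the road of such a member, every branch of round J runs into a gate of A. Thus ω(A,J) ≤ ρ|𝒴|.

We divide 𝒫′ into four groups.

1. By (a), at most ρK|F| paths are born after J.
2. By (a), at most K|𝒳| ≤ ρK|F| paths are born in J.
3. At most 2dK|𝒳| ≤ 2ρK|F| earlier paths use a toll edge of round J, as the round has only 2dK|𝒳| toll edges.
4. By (b), there are at most Lρ|𝒴| ≤ 2ρK|F| other paths.

Adding the at most 2|F| ≤ 2ρK|F| discarded paths gives |𝒫| ≤ 8ρK|F|.

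The two cases thus differ by a factor of at least 2^{w−3}. For a given ℓ, choose w = ⌊(log₂ ℓ)/c⌋. Then ℓ₀ ≤ ℓ, and the factor is at least ℓ^{1/c}/16. The claim follows with δ = 1/(2c). ∎

The construction takes time polynomial in N and 2^w. Choosing w = ⌈log₂ N⌉ therefore gives the following.

**Corollary 5.** *There is a δ′ > 0 such that, if ℓ is part of the input, both problems are NP-hard to approximate within |V|^{δ′} in simple undirected graphs and in acyclic digraphs.*

## 4 Hardness within ℓ^{1/6−ε}

The previous proof used only one heavy round. To obtain a larger exponent, we make paths pay tolls repeatedly and compare the total with the budget in Lemma 2(c). This requires roads that are blocked by any sufficiently large set of gates, however these gates are spread over time. We achieve it by letting each road test edges of H at several time scales simultaneously. The gates come from a randomized graph product in the manner of Berman and Schnitger [3].

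**Theorem 6.** *Let ε > 0. Unless NP ⊆ BPP, for every sufficiently large fixed ℓ, neither MEDP(ℓ) nor MNDP(ℓ) can be approximated in polynomial time within a factor of ℓ^{1/6−ε}. This holds in simple undirected graphs and in acyclic digraphs.*

*Proof.* Fix an integer r ≥ 5 with (r−4)/(6r+2) > 1/6 − ε, and take H from Lemma 3 with κ = 2r. Let B be a sufficiently large integer. All hidden constants below depend only on r. Put

g = B^r, T = g², K = g, u = 2r + 1.

Let w be the least integer with γ^w ≤ 1/(12T), and let p₀ = (p/2)^w. Then

2 ≤ w = O(log B) and p₀ ≥ (γ/(12T))^{1/(2r)} = Ω(1/B).

Taking disjoint copies of H preserves both cases of Lemma 3. We may thus assume that w divides N and that pN ≥ 2w.

For each *scale* j ∈ {0,…,2r}, partition [T] into consecutive *blocks* of B^j steps. Every step lies in u blocks. The blocks form a B-ary tree with root [T].

For each step, independently choose a uniformly random ordered partition of V(H) into parts of size w. Each part defines a tentative gate at this step. Let F₀ be the set of these TN/w gates.

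There are gN roads. Each road R chooses a uniformly random edge e(R,I) of H for every block I, and a uniformly random scale j(R,τ) for every step τ. All choices are independent.

A state of R in layer τ is a map σ that picks an end σ(I) of e(R,I) for each block I containing τ. Two states in consecutive layers are joined if they agree on their common blocks. Let I be the block of scale j(R,τ) that contains τ. We put σ into the gate of step τ whose part contains σ(I).

The average size of a tentative gate is 2^u·gw. Let

d = ⌈4·2^u·gw/p₀⌉ = O(gB log B),

and obtain F from F₀ by dropping the gates with more than d states. Their states stay in the roads but belong to no gate. At most p₀|F₀|/4 gates are dropped, so gN ≤ |F| ≤ g²N. This defines a gate system with L ≤ Kg. By (1),

ℓ₀ = O(g⁶·B log B) ≤ B^{6r+2}.  (4)

**The Yes case.** Let S be independent with |S| ≥ pN. Each part lies inside S with probability at least p₀. For each step, consider the fraction of its parts that lie inside S. These T fractions are independent and lie in [0,1], so the variance of their sum is at most its mean. By Chebyshev's inequality, with probability at least 1 − 4/(p₀T) ≥ 3/4, at least p₀|F₀|/2 parts lie inside S.

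The corresponding gates that were not dropped form an admissible set, because each road can pick an end outside S for every block. By Lemma 1, the number of paths is at least

p₀K|F₀|/4 = Ω(Kg²N/(B log B)).  (5)

**The No case.** Put z = ⌈(u²/η) ln g⌉ and m = zuBN = O(NB log B). We first show that, with probability at least 3/4,

ω(A,J) ≤ 2^u·mB for all A ⊆ F and all intervals J with |A(J)| ≥ m.  (6)

Fix N tentative gates, specified by their steps and their indices in the partitions. Fix also a set of fewer than γN nodes. The probability that all N parts lie inside this set is at most γ^{wN}. There are at most (eT)^N choices for the gates and 2^N for the set, and 2eTγ^w ≤ 1/2. So, with probability at least 1 − 2^{−N}, the parts of any N tentative gates cover at least γN nodes. Fix partitions with this property.

Let A′ be a set of exactly m tentative gates, and let J′ be the smallest interval containing their steps. Call a road *open* for A′ if it has a path through the layers of J′ that avoids A′. Call a block I *full* if |A′(I)| ≥ N. The root is full, and no single step is full.

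Suppose there are z′ inclusion-minimal full blocks. They are pairwise disjoint, and there are at most z′u full blocks altogether. The step of each gate in A′ lies in a non-full child of a full block. Hence m ≤ z′uBN, that is, z′ ≥ z.

Consider a road R and a minimal full block I. By (3), with probability at least η, both ends x and y of e(R,I) are covered by parts of A′(I). In that case, fix gates of A′(I) that cover them, at steps τ_x and τ_y. With conditional probability at least 1/u², both j(R,τ_x) and j(R,τ_y) equal the scale of I.

If this happens, R is not open. Indeed, along a path through the layers of J′, the value σ(I) is constant on I ∩ J′. If it is x, the path runs into A′ at step τ_x. If it is y, the path does so at step τ_y.

For disjoint blocks, these events depend on disjoint sets of random choices. Thus R is open with probability at most (1−η/u²)^z ≤ 1/g. The gN roads are independent. The probability that at least mB of them are open is therefore at most

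(e·gN/(mB))^{mB} · g^{−mB} ≤ 2^{−mB}.

There are at most (eT)^m choices of A′, and eT·2^{−B} ≤ 1/2 for large B. So, with probability at least 1 − 2^{−m}, fewer than mB roads are open for every A′.

Given A and J as in (6), choose A′ ⊆ A(J) of size m. Only roads that are open for A′ contribute to ω(A,J), and each contributes at most 2^u. This proves (6).

Now assume (6), and apply Lemma 2 to any solution 𝒫. A single step has at most m gates. Working backwards from T, we can therefore cut [T] into consecutive intervals J₁, J₂, …, J_h with m ≤ |A(J_i)| ≤ 2m, and an initial remainder containing fewer than m gates of A. Here J₁ is the latest interval, and h = 0 is allowed.

Let n_i be the number of paths of 𝒫′ born in J₁ ∪ … ∪ J_i, and put Λ = 2^u·mBL. By (a), we have n₁ ≤ 2mK if h ≥ 1, and at most mK paths are born in the remainder.

Let 1 ≤ i < i′ ≤ min{2i, h}. The n_{i′} − n_i paths born in J_{i+1} ∪ … ∪ J_{i′} are born before each of J₁,…,J_i. By (b) and (6), in each of these i intervals all but Λ of them use a toll edge. Applying (c) to J₁ ∪ … ∪ J_{i′} yields

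i·(n_{i′} − n_i − Λ) ≤ 2dK·2m·i′ ≤ 8dKm·i.

Thus n_{i′} ≤ n_i + Λ + 8dKm. At most ⌈log₂ T⌉ such steps lead from 1 to h, and so

|𝒫| ≤ 2|F| + 3mK + ⌈log₂ T⌉(Λ + 8dKm) = O(KgN·B² log³ B).  (7)

**The gap.** The bounds (5) and (7) differ by a factor of Ω(g/(B³ log⁴ B)), which exceeds B^{r−4} for large B. For a given ℓ, choose B = ⌊ℓ^{1/(6r+2)}⌋. Then ℓ₀ ≤ ℓ by (4), and B^{r−4} > ℓ^{1/6−ε} once ℓ is large enough. An approximation algorithm with ratio ℓ^{1/6−ε} would distinguish the cases of Lemma 3 in randomized polynomial time with bounded error. ∎

## 5 Conclusion

Unless P = NP, the best approximation ratio for MEDP(ℓ) and MNDP(ℓ) with large fixed ℓ lies between ℓ^δ and ℓ. Guarantees such as the factor 2 of Bley and Neto for four hops therefore cannot be extended to a constant, polylogarithmic or even subpolynomial function of the hop bound. If NP ⊄ BPP, the ratio is at least ℓ^{1/6−o(1)}.

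We have not determined the optimal exponent. We also do not know whether the exponent 1/6 can be reached by a deterministic reduction.
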